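# Matrix Completion with Columns in Sums of Many Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the completion of a fixed $n\times N$ matrix in which every column lies in the sum of at most $s$ out of $k$ unknown, linearly independent subspaces of dimension at most $r$. The existing guarantee for this "union and sums" model needs constant $s$, superpolynomially many columns at its lowest sampling rate, and almost every column to lie in a single subspace. We give a polynomial-time method that needs $O(sr\log n)$ random entries per column and polynomially many columns, with an exponent independent of $s$ and $r$. Its estimates converge geometrically to the exact subspaces and columns. We assume that the subspaces are incoherent, jointly well conditioned and used with comparable frequencies, that the columns obey a fourth-moment spread condition, and that any two subspaces share at most a $1/\mathrm{poly}(s,r,\log n)$ fraction of their columns. The coefficients need not be random, no column has to lie in a single subspace, and $s$ may be a small power of $k$.**

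***Index Terms*—High-rank matrix completion, sum of subspaces, block sparsity, method of moments**

## I. Introduction

Lost entries of a data matrix can be restored when its columns share a low-dimensional structure. Low rank is the best understood example. For an incoherent $n\times n$ matrix of rank $r$, nuclear norm minimization succeeds with $O(r\log n)$ random entries per column [1], [2].

Eriksson, Balzano and Nowak [3] treated matrices of high rank whose columns lie in a union of $r$-dimensional subspaces (UoS). They use $O(r\log^2 n)$ entries per column and superpolynomially many columns. Pimentel-Alarcón and Nowak [4] showed that $O(rn)$ generic columns per subspace determine the union, without an efficient algorithm. See [5]–[7] for other UoS methods.

Gao, Wang, Chow, Berger and Seversky [8] observed that a power system measurement affected by several disturbances lies in a *sum* of subspaces. For sums of two subspaces they proved recovery from $O(r^2\log^3 n)$ entries per column, and they noted an extension to any constant number. At that rate their theorem requires $N\ge n^{\Omega(\log n)}$. It treats the columns in sums as outliers and, when the other parameters are bounded, limits their share to $n^{-3+o(1)}$. One could instead regard each sum as a separate member of a union. But there are up to $\binom ks$ sums, and each would need its own supply of columns.

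The model is also a block version of dictionary learning. The guarantees in [9]–[13] use complete columns, and assume random coefficients or the vanishing of certain mixed moments. Nguyen, Soni and Hegde [14] allow missing entries, but need random coefficients and an additional set of complete columns.

Under the conditioning, spread and overlap assumptions of Section II, we improve the theorem of [8] in three ways. (1) The number of summands may grow as a power of $k$, while the number of columns and the running time stay polynomial. (2) The bound on the total share of columns in sums is replaced by a bound for each pair of subspaces, so every column may lie in a sum. (3) The number of entries per column drops to $O(sr\log n)$, which is the optimal order even for known subspaces. As in [8], the matrix is fixed and only the erasures and the method are random.

Section II gives the model, the method and the theorem. Section III derives the theorem from six lemmas, and Section IV concludes. The Appendix proves the lemmas.

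## II. Problem Formulation and Main Results

### A. Problem formulation and assumptions

Let $S_1,\dots,S_k\subseteq\mathbb R^n$ be linearly independent subspaces of dimensions $1\le r_i\le r$. Let $U_i$ be an orthonormal basis of $S_i$, and put $U=[U_1,\dots,U_k]$ and $d=\sum_i r_i\le n$. Every column of the $n\times N$ matrix $X$ has the form

$$x=Uz=\sum_{i\in T}U_iz_i,\qquad T=\{i:z_i\ne0\},\qquad 1\le|T|\le s,\qquad \|x\|\le1 .$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|z\|_{1,2}=\sum_i\|z_i\|$, and $x_\omega$ for $x$ with the entries outside $\omega$ set to zero. Each entry of $X$ is observed independently with probability $p$.

Expectations involving $x$, $z$ and $T$ refer to a uniformly chosen column of $X$. Let $\pi_i$ be the fraction of columns with $i\in T$, and $\pi_{il}$ the fraction with $i,l\in T$. We assume that every $\pi_i$ is positive and that the following hold.

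**A1.** Every row of every $U_i$ has norm at most $\beta:=\sqrt{\mu r/n}$. The smallest singular value of $U$ is at least $\sigma>0$.

**A2.** For some $\nu>0$, all $i$ and all $u,v\in\mathbb R^n$,

$$\mathbb E\big[\langle u,x\rangle^2\langle v,x\rangle^2\mid i\in T\big]\ge\nu\,\|U_i^\top u\|^2\,\|U_i^\top v\|^2 .$$

A2 says that the columns using $S_i$ explore all of it. If a fraction $v_0$ of these columns satisfies the inequality on its own, then it holds for all of them with $v_0\nu$ in place of $\nu$, whatever the others are.

### B. Missing data recovery and its theoretical guarantee

Fix a number

$$\Gamma\ge\max\Big\{2,\ s,\ r,\ \log n,\ \frac1\sigma,\ \|U\|,\ \frac1\nu,\ \max_{i,l}\frac{\pi_i}{\pi_l}\Big\}.\tag{1}$$

The method is given $p,k,s,r,\mu,\sigma$ and $\Gamma$. It uses

$$Q=n\Gamma,\quad q=p/3,\quad B=10\sqrt s/\sigma,\quad \kappa=\Gamma^{c_1},\quad\Lambda=\Gamma^{c_2},\quad\epsilon_0=\Gamma^{-c_3},$$

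where $c_1,c_2,c_3$ are large absolute constants.

The operation Trim replaces each block of $V=[V_1,\dots,V_k]$ by an orthonormal basis of its range, and then rescales to norm $\beta$ every row of that block that is longer than $\beta$. The operation $\mathrm{sh}_\tau$ multiplies each nonzero block $z_i$ by $(1-\tau/\|z_i\|)_+$. A symmetric 4-tensor acts on matrices by contracting two indices.

---
**Subroutine 1** Moment Estimation

(i) Estimate each entry of $k\,\mathbb Exx^\top$ and $k\,\mathbb Ex^{\otimes4}$. To do so, sum the corresponding product over the columns in which all its factors are observed, and multiply by $k/(Np^a)$, where $a$ is the number of distinct rows involved. Call the first estimate $\hat\Sigma$.

(ii) Let $\hat W$ have the rows $\lambda^{-1/2}v^\top$, where $(\lambda,v)$ runs over the orthonormal eigenpairs of $\hat\Sigma$ with $\lambda>\Gamma^{-6}$. Apply $\hat W$ to all four indices of the second estimate to obtain $\hat\Phi$.

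**Return:** $\hat\Sigma$, $\hat W$, $\hat\Phi$.

---
**Subroutine 2** Coarse Subspace Estimation

Run steps (i) and (ii) independently $\lceil32n\log Q\rceil$ times.

(i) Set $Y=I$ and repeat the following $J=\lceil\kappa^{10}\log Q\rceil$ times. Draw a square matrix $\Xi$ of independent standard Gaussians, and put

$$M=\kappa^{-3}\hat\Phi(\Xi),\qquad K_\pm=(\cos M\pm\sin M)/\sqrt2 .$$

Replace $Y$ by $K_\pm Y$ with probability $\|K_\pm Y\|_F^2/\|Y\|_F^2$.

(ii) Put $\rho=YY^\top/\|Y\|_F^2$. If $\hat\Phi(\rho)$ has no eigenvalue in $[\kappa^{-4},1/(2\kappa)]$ and at least one above this interval, record the spectral projector for the eigenvalues above it.

(iii) Scan the recorded projectors by increasing rank. Keep $\hat E$ if $\|\hat E\hat E'\|<1/2$ for every $\hat E'$ kept earlier. For each kept $\hat E$, let a basis of the range of $\hat\Sigma\hat W^\top\hat E$ be one block of $V$.

**Return:** $V^{(0)}=\mathrm{Trim}(V)$.

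---
**Subroutine 3** Refinement and Completion

From the observed entries of each column, draw three independent sets $\omega_1,\omega_2,\omega_3$, each containing every row independently with probability $q$. This is possible because $1-(1-q)^3\le p$. The sets are drawn only once.

In round $m=0,1,\dots$, let $V=V^{(m)}$ and $\epsilon=2^{-m}\epsilon_0$, and perform (i)–(iii) for each column.

(i) Compute the unique minimizer $z^*$ of

$$F(v)=\|v\|_{1,2}+\frac B{\sqrt q}\|(x-Vv)_{\omega_1}\|+\epsilon\|v\|^2,\tag{2}$$

and output $\hat x^{(m)}=Vz^*$.

(ii) Let $z'=\mathrm{sh}_\tau(z^*)$, where $\tau$ is the $(s+1)$-th largest block norm of $z^*$, or zero if $s\ge k$. Put

$$w=\min\Big\{1,\Big(2-\frac{\|(x-Vz')_{\omega_2}\|}{\Lambda\epsilon\sqrt q}\Big)_+\Big\},\qquad\hat z=\mathrm{sh}_{\Lambda^2\epsilon}(z').$$

(iii) Let $\hat e$ be $(x-V\hat z)_{\omega_3}$ with every entry clipped to $[-\Lambda^3\epsilon,\Lambda^3\epsilon]$.

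Summing over the columns, set

$$\hat G=\frac kN\sum w\hat z\hat z^\top,\qquad\hat D=\frac k{qN}\sum w\hat e\hat z^\top,\qquad V^{(m+1)}=\mathrm{Trim}(V+\hat D\hat G^{-1}).$$

---

Let $\hat S_i^{(m)}$ be the range of $V_i^{(m)}$, and let $\mathcal P_S$ denote the projector onto $S$. Running time is counted in real arithmetic, with Gaussian sampling, elementary functions and symmetric eigendecomposition as primitives.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that **A1** and **A2** hold, that $\Gamma$ satisfies (1), and that*

$$p\ge C\,\frac{\mu sr\log(n\Gamma)}{\sigma^2n},\tag{3}$$

$$N\ge(n\Gamma)^C,\tag{4}$$

$$\pi_{il}\le\Gamma^{-C}\pi_i\quad\text{for all }i\ne l.\tag{5}$$

*Then with probability at least $1-n^{-5}$, after one relabeling,*

$$\|\mathcal P_{\hat S_i^{(m)}}-\mathcal P_{S_i}\|\le2^{-m}\quad\text{for all $i$ and all }m\ge0.$$

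*For each fixed column $x$, with probability at least $1-2n^{-5}$,*

$$\|\hat x^{(m)}-x\|\le(n\Gamma)^C2^{-m}\quad\text{for all }m\ge0,$$

*and the same bound holds for the error of each component $V_iz_i^*$. If $\log N$ replaces $\log(n\Gamma)$ in (3), these bounds hold for all columns simultaneously with that probability. The first $m$ rounds take time polynomial in $N$ and $m$, with an absolute exponent.*

*Comparison with [8].* Take $s=2$, and let $r$ and the coherence, conditioning, spread and balance parameters be bounded. At the lowest sampling rate of each theorem, the requirements are as follows.

| | Theorem 1 of [8] | Theorem 1 above |
|---|---|---|
| Entries per column | $O(r^2\log^3n)$ | $O(r\log n)$ |
| Number of columns | $n^{\Omega(\log n)}$ | $n^{O(1)}$ |
| Columns in sums | $\sum_{l\ne i}\pi_{il}\le n^{-3+o(1)}\pi_i$ | $\max_{l\ne i}\pi_{il}\le\pi_i/\log^Cn$ |

The two sets of hypotheses are not nested. We do not use the column coherence or local density assumptions of [8], but $\sigma$, $\|U\|$, $\nu$ and the ratios $\pi_i/\pi_l$ do not appear there. Some condition like A2 is unavoidable, since a subspace is not determined if its components all lie in a proper subspace of it. The constant $C$ is large and has not been optimized.

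*An example with growing $s$.* Take orthogonal incoherent subspaces, and give each column an independent, uniformly random support of size $s\ge2$. Draw half of the columns uniformly from the unit spheres of their sums. Let an adversary choose the nonzero components of the other half.

On the unit sphere of $\mathbb R^D$, every symmetric $M$ satisfies $\mathbb E(x^\top Mx)^2\ge2\|M\|_F^2/(D(D+2))$. Given $i\in T$, the resulting quadratic form in $M$ has its nonzero eigenvalues bounded below by $n^{-O(1)}$. For polynomially large $N$, Chebyshev's inequality therefore makes its empirical version at least half as large, with high probability. Taking $M=(uv^\top+vu^\top)/2$ gives $\nu=\Omega((sr)^{-2})$. Also $\pi_i/\pi_l\le2$ and $\pi_{il}/\pi_i\le2s/k$ with high probability.

Thus (5) holds when $s,r,\log n\le k^c$ for a small absolute $c>0$. If $k\ge\sqrt n$ and $s\to\infty$, then with high probability no two columns have the same support, so no sum can be learned separately.

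*Optimality of (3).* Let $s$ be a power of two and $\mu\ge1$. Take $sr$ disjoint groups of $n/(\mu sr)$ rows, with normalized indicators $f_{ab}$ for $a\le s$, $b\le r$. For $i\le s$, let column $b$ of $U_i$ be $\sum_aH_{ia}f_{ab}$, where $H$ is an orthogonal Hadamard matrix. Then A1 holds with $\sigma=1$. Append $f_{11}$ or $-f_{11}$ to a large matrix of well-spread columns from the individual subspaces. The two cases give identical observations with probability $(1-p)^{n/(\mu sr)}$. A failure probability of $2n^{-5}$ therefore requires $p=\Omega(\min\{1,\mu sr\log n/n\})$, even if the subspaces are known.

## III. Skeleton-Proof of Theorem 1

We assume the hypotheses of Theorem 1 throughout. Put $\zeta=\Gamma^{-C/4}$ and $L=\lceil c_4\log Q\rceil$. The constants $c_1,c_2,c_3,c_4,C$ are taken sufficiently large in this order. The notation $a\lesssim b$ means $a\le\Gamma^{O(1)}b$. Exponents hidden in $\lesssim$ and $Q^{O(1)}$ may depend on $c_1$ and $c_2$, but never on $c_3$, $c_4$ or $C$.

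Since $1\le\sum_i\pi_i\le s$, conditions (1) and (5) give

$$\Gamma^{-1}\le k\pi_i\le s\Gamma,\qquad k\pi_{il}\le\zeta^2\quad(i\ne l).\tag{6}$$

Let $E_i$ be the coordinate projector onto block $i$ of $\mathbb R^d$, and write $[A,E]=AE-EA$.

### A. Structure of the moments

**Lemma 1.** *(a) Let $a,b$ be random vectors with $k$ blocks of any sizes. Suppose their blocks have norm at most one and vanish outside $T$. Then $A=k\,\mathbb Eab^\top$ satisfies*

$$\|A\|\lesssim1,\qquad\sum_{l\ne i}\big(\|A_{il}\|_F^2+\|A_{li}\|_F^2\big)\lesssim\zeta^2\quad\text{for each }i.$$

*(b) The matrix $G=k\,\mathbb Ezz^\top$ satisfies $G\succeq\Gamma^{-3}I$, $\|G\|\lesssim1$ and $\|[G^{\pm1/2},E_i]\|_F\lesssim\zeta$.*

Since the coefficients are not random, $G$ need not be close to block diagonal in spectral norm. Lemma 1 only says that each block, taken alone, is weakly coupled to the rest. The same holds for the fourth moments. Define

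$$R=G^{-1/2},\quad R_i=E_iRE_i,\quad\Phi=k\,\mathbb E(Rz)^{\otimes4},\quad\Phi_i=k\,\mathbb E(R_iz)^{\otimes4}.$$

**Lemma 2.** *With probability at least $1-Q^{-7}$, the matrix $\hat W$ has $d$ rows and, after an orthogonal change of its output coordinates, $\|\hat\Sigma\hat W^\top-UG^{1/2}\|\le\zeta$. Moreover, for every $i$ and every $\rho\succeq0$ of trace one:*

*(a) the entries of $\hat\Phi-\Phi_i$ with at least one index in block $i$ have Frobenius norm $\lesssim\zeta$;*

*(b) $\|\hat\Phi(\rho)-\sum_l\Phi_l(\rho)\|\lesssim\zeta$;*

*(c) $\|\Phi_i\|_F\le\kappa$ and $\kappa^{-1}t_iE_i\preceq\Phi_i(\rho)\preceq\kappa t_iE_i$, where $t_i=\mathrm{tr}(E_i\rho)$.*

The change of coordinates does not affect the law of the subspaces returned by Subroutine 2.

### B. Coarse subspace estimation

**Lemma 3.** *On the event of Lemma 2, for each $i$, one run of step (i) of Subroutine 2 gives $\mathrm{tr}(E_i\rho)\ge1-\kappa^{-6}$ with probability at least $1/(4d)$.*

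This step replaces the neighbor selection of [3], [8] and needs no column close to $S_i$. It simulates repeated weak quantum measurements, whose collapse onto an invariant subspace is a known phenomenon [15]. Schmolke [16] uses that phenomenon to find exactly invariant subspaces. Our blocks are only approximately invariant, and Lemma 3 supplies the required stability. Whitening and Gaussian contraction of fourth moments are used for dictionary learning in [13].

Call $V$ *$\epsilon$-accurate* if every row of every $V_i$ has norm at most $\beta$ and $\max_i\|V_i-U_i\|_F\le\epsilon$ for some choice of the orthonormal bases $U_i$. Our assumptions do not depend on that choice.

**Lemma 4.** *On the event of Lemma 2, with probability at least $1-Q^{-7}$, the matrix $V^{(0)}$ is $\epsilon_0$-accurate after relabeling.*

### C. Refinement and completion

**Lemma 5.** *Fix an $\epsilon$-accurate $V$ with $\epsilon\le\sigma/(64\sqrt s)$, and a vector $z$ with at most $s$ nonzero blocks. Let $\omega$ contain each row independently with probability $q$. Let $L\ge3\log Q$ be any integer with $q\ge C_1s\beta^2L/\sigma^2$, where $C_1$ is an absolute constant. With probability at least $1-2e^{-L}$, every $h\in\mathbb R^d$ satisfies*

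$$\|h\|\le B\Big(\|z+h\|_{1,2}-\|z\|_{1,2}+\frac B{\sqrt q}\|(Vh)_\omega\|\Big).\tag{7}$$

This auxiliary lemma is proved by the golfing scheme of [17]–[19], with a truncation step.

**Lemma 6.** *With probability at least $1-Q^{-7}$, simultaneously for all $0<\epsilon\le\epsilon_0$ and all $\epsilon$-accurate $V$, one round of Subroutine 3 returns an $(\epsilon/2)$-accurate matrix.*

The update is a form of the alternating least squares method analyzed in [11] for complete columns and random coefficients. Here the contraction comes from (5). The uniformity in Lemma 6 allows the same observations to be reused in every round.

*Proof of Theorem 1.* By Lemmas 2, 4 and 6, with probability at least $1-3Q^{-7}\ge1-n^{-5}$, every $V^{(m)}$ is $2^{-m}\epsilon_0$-accurate. This proves the claim about the subspaces.

Fix a column, and apply Lemma 5 to $U$ itself and to $\omega_1$. The resulting event does not depend on the choice of bases, and it fails with probability at most $2e^{-L}\le n^{-5}$. In any round,

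$$\|z^*\|_{1,2}\le F(0)\le B/\sqrt q\le Q^{O(1)},\tag{8}$$

because $\mu r\ge1$ and hence $q\ge1/n$. Also $\|(V-U)v\|\le\epsilon\|v\|_{1,2}$ for every $v$. So $F(z^*)\le F(z)$ implies

$$\|z^*\|_{1,2}-\|z\|_{1,2}+\frac B{\sqrt q}\|(U(z^*-z))_{\omega_1}\|\le Q^{O(1)}\epsilon .$$

By (7), $\|z^*-z\|\le Q^{O(1)}\epsilon$. This gives the bounds for the column and its components. To cover all columns, apply Lemma 5 with $L=\lceil7\log N\rceil$ and take a union bound.

Finally, $F$ is $2\epsilon$-strongly convex. For any fixed $c$, the ellipsoid method finds $z^*$ to within $\epsilon Q^{-c}$ in time polynomial in $Q$ and $\log(1/\epsilon)$. The proof of Lemma 6 shows that this accuracy suffices. All other steps take polynomial time. □

## IV. Conclusion

Under A1, A2 and the pairwise overlap condition (5), a fixed matrix in the union and sums of subspaces can be completed in polynomial time from polynomially many columns. For well-conditioned subspaces the number of entries per column has the optimal order, and the number of summands need not be constant. We do not know whether (5) can be removed for growing $s$, or how close $N$ can come to the parameter count.

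## Appendix

We use four standard facts.

**(F1)** Let $A,A'$ be symmetric, and let $f$ be $\lambda$-Lipschitz on an interval containing their spectra. Then $\|f(A)Y-Yf(A')\|_F\le\lambda\|AY-YA'\|_F$ for every $Y$. This follows by writing $Y$ in the two eigenbases.

**(F2)** (Vector Bernstein [20].) Consider independent centered vectors of norm at most $b$ whose expected squared norms sum to at most $v$. Their sum has norm at least $t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$.

**(F3)** (Matrix Chernoff [21].) Let $A$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, with $\lambda_-I\preceq\mathbb EA\preceq\lambda_+I$. Then

$$\mathbb P(\lambda_{\min}(A)\le\lambda_-/2)\le De^{-\lambda_-/(8b)},\qquad\mathbb P(\lambda_{\max}(A)\ge2\lambda_+)\le De^{-\lambda_+/(3b)}.$$

**(F4)** (Goldberg and Jerrum [22].) Let a parametrized family of sets be defined by a first-order formula over the reals with $n^{O(1)}$ variables, $n^{O(1)}$ polynomial inequalities of bounded degree, and a bounded number of quantifier alternations. Then its VC dimension is $n^{O(1)}$.

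We also need one property of Trim.

**(F5)** If an $n\times r_i$ orthonormal basis $\tilde V_i$ satisfies $\|(I-\mathcal P_{S_i})\tilde V_i\|_F\le\delta$, then after its rows are rescaled it is within $\sqrt2\delta$ of an orthonormal basis of $S_i$ in Frobenius norm.

Indeed, aligning principal vectors gives such a basis before rescaling, since $2(1-\cos\theta)\le2\sin^2\theta$ on $[0,\pi/2]$. The rescaling is the projection onto a convex set that contains this basis.

### A. Proof of Lemma 1

(a) By Cauchy–Schwarz and (6),

$$k\,\mathbb E\langle u,a\rangle^2\le s\sum_ik\pi_i\|u_i\|^2\lesssim\|u\|^2 ,$$

and likewise for $b$. Hence $\|A\|\lesssim1$. Next, $\|A_{il}\|_F$ and $\|A_{li}\|_F$ are at most $k\pi_{il}$, and

$$\sum_{l\ne i}(k\pi_{il})^2\le\zeta^2sk\pi_i\lesssim\zeta^2 .$$

(b) Since $\|z\|\le1/\sigma$, part (a) gives $\|G\|\lesssim1$ and $\|[G,E_i]\|_F\lesssim\zeta$. Given $a\in\mathbb R^d$, choose $u$ with $U^\top u=a$. Apply A2 with a unit vector $v\in S_i$. Since $|\langle v,x\rangle|\le1$,

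$$\mathbb E\big[1_{i\in T}\langle a,z\rangle^2\big]\ge\nu\pi_i\|a_i\|^2 .$$

Summing over $i$ yields $G\succeq(\nu/(s\Gamma))I\succeq\Gamma^{-3}I$. The last claim follows from (F1) with $Y=E_i$. □

### B. Proof of Lemma 2

The estimates in Subroutine 1 are unbiased, and each entry has variance at most $k^2/(Np^4)$. By Markov's inequality, with probability at least $1-Q^{-7}$ both have Frobenius error at most $Q^{O(1)}N^{-1/2}$.

The matrix $\Sigma=k\,\mathbb Exx^\top=UGU^\top$ has $d$ nonzero eigenvalues, all at least $\Gamma^{-5}$. So $\hat W$ has $d$ rows, and it is within $Q^{O(1)}N^{-1/2}$ of $W=(\hat W\Sigma\hat W^\top)^{-1/2}\hat W$. Since $W\Sigma W^\top=I$, the matrix $WUG^{1/2}$ is orthogonal. We change coordinates to make it the identity. Then $Wx=Rz$ and $\Sigma W^\top=UG^{1/2}$, so (4) gives

$$\|\hat\Phi-\Phi\|_F\le\zeta,\qquad\|\hat\Sigma\hat W^\top-UG^{1/2}\|\le\zeta .$$

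It remains to prove (a)–(c) with $\Phi$ in place of $\hat\Phi$. Write $E_iR=R_i+F_i$. Lemma 1(b) gives $\|F_i\|_F\lesssim\zeta$ and $\|R\|\lesssim1$.

(a) By symmetry it suffices to treat the entries whose first index is in block $i$. In $\Phi$ they form the tensor $k\,\mathbb E[E_iRz\otimes(Rz)^{\otimes3}]$.

Apply Lemma 1(a), after scaling, with $a=z$ and $b_l=z_l\otimes z\otimes z$. It shows that the $d\times d^3$ matrix $k\,\mathbb E[z(z^{\otimes3})^\top]$ has spectral norm $\lesssim1$. Hence replacing $E_iR$ by $R_i$ changes our tensor by $\lesssim\zeta$ in Frobenius norm. The same application, together with symmetry in the last three indices, gives

$$\big\|k\,\mathbb E[E_iz\otimes z^{\otimes3}]-k\,\mathbb E(E_iz)^{\otimes4}\big\|_F\lesssim\zeta .$$

So our tensor is within $\lesssim\zeta$ of $k\,\mathbb E[R_iz\otimes(RE_iz)^{\otimes3}]$. This integrand vanishes unless $i\in T$. Since $k\pi_i\lesssim1$ and $\|RE_iz-R_iz\|\lesssim\zeta$, the last tensor is within $\lesssim\zeta$ of $\Phi_i$.

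(b) By convexity, take $\rho=aa^\top$ with $\|a\|=1$. Write $\rho=\sum_iE_i\rho E_i+M$, where $M$ has zero diagonal blocks and $\|M\|_F\le1$. Part (a) gives

$$\sum_i\|\Phi(E_i\rho E_i)-\Phi_i(\rho)\|_F\lesssim\zeta\sum_i\|a_i\|^2=\zeta .$$

It remains to bound $\Phi(M)$. With $\pi_{ii}=\pi_i$, every matrix $A$ satisfies

$$k\,\mathbb E(z^\top Az)^2\le s^2\sigma^{-4}\sum_{i,l}k\pi_{il}\|A_{il}\|_F^2\lesssim\sum_i\|A_{ii}\|_F^2+\zeta^2\|A\|_F^2.\tag{9}$$

Since $R_iMR_i=0$, we have $E_iRMRE_i=F_iMRE_i+R_iMF_i^\top$. Therefore

$$\sum_i\|E_iRMRE_i\|_F^2\lesssim\zeta^2\sum_i\big(\|MRE_i\|_F^2+\|E_iM\|_F^2\big)\lesssim\zeta^2 .$$

By (9), $k\,\mathbb E(z^\top RMRz)^2\lesssim\zeta^2$, while $k\,\mathbb E(z^\top RARz)^2\lesssim\|A\|_F^2$ for every $A$. Cauchy–Schwarz gives $\langle A,\Phi(M)\rangle\lesssim\zeta\|A\|_F$, so $\|\Phi(M)\|_F\lesssim\zeta$.

(c) We have $\|\Phi_i\|_F\le k\,\mathbb E\|R_iz\|^4\lesssim1$. This also gives the upper bound, since $\|E_i\rho E_i\|_F\le t_i$. For the lower bound, apply A2 with $U^\top u=R_ia$ and $U^\top v=R_ib$ to obtain

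$$b^\top\Phi_i(aa^\top)b\ge k\pi_i\nu\|R_ia\|^2\|R_ib\|^2\ge\Gamma^{-2}\|G\|^{-2}\|a_i\|^2\|b_i\|^2 .$$

The exponents in these two bounds are absolute, so (c) holds for large $c_1$. We also take $c_1\ge4$, so that $\kappa\ge16$. □

### C. Proof of Lemma 3

Fix $i$, and let $\Phi'$ be the part of $\hat\Phi$ with no index in block $i$. Put $M_1=\kappa^{-3}\Phi_i(\Xi)$ and $M_2=\kappa^{-3}\Phi'(\Xi)$. These matrices act on block $i$ and on its complement. They depend on disjoint entries of $\Xi$, so they are independent. By Lemma 2(a),

$$\mathbb E\|M-M_1\oplus M_2\|_F^2\lesssim\zeta^2.\tag{10}$$

Let $\int$ denote expectation over the $J$ Gaussian matrices together with summation over the $2^J$ sign sequences. Write $Y=K_J\cdots K_1$. The law of a run has density $\|Y\|_F^2/d$ with respect to $\int$. Let $K_J^0\cdots K_1^0=Y_1\oplus Y_2$ be the same product with $M_1\oplus M_2$ in place of $M$.

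*Comparison of the two products.* The matrices $K_\pm$ are symmetric, and $K_\pm^2=(I\pm\sin2M)/2$. Hence every $A$ satisfies

$$\sum_\pm\|K_\pm A\|_F^2=\sum_\pm\|AK_\pm\|_F^2=\|A\|_F^2,\tag{11}$$

and the same holds for $K^0_\pm$. In particular, $\int\|Y_1\|_F^2=r_i$. Now expand

$$Y-Y_1\oplus Y_2=\sum_{a=1}^JK_J\cdots K_{a+1}(K_a-K_a^0)K_{a-1}^0\cdots K_1^0 .$$

In the integral of the squared norm of term $a$, identity (11) removes the outer factors one at a time. What remains is $\mathbb E\sum_\pm\|K_\pm-K_\pm^0\|_F^2$, which is $\lesssim\zeta^2$ by (F1) and (10). Since $J\lesssim1$,

$$\Big(\int\|Y-Y_1\oplus Y_2\|_F^2\Big)^{1/2}\lesssim\zeta.\tag{12}$$

*Separation of the two parts.* Consider one step at which the current $Y_1$ and $Y_2$ are nonzero. For $b=1,2$, let $\rho_b=Y_bY_b^\top/\|Y_b\|_F^2$ and $\alpha_b=\mathrm{tr}(\rho_b\sin2M_b)$. After summing over the new sign, $\|Y_1\|_F\|Y_2\|_F$ is multiplied by

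$$\frac12\sum_\pm\sqrt{(1\pm\alpha_1)(1\pm\alpha_2)}\le1-\frac{(\alpha_1-\alpha_2)^2}8 .$$

Given the past, $\alpha_1$ and $\alpha_2$ are independent and centered. So $\mathbb E(\alpha_1-\alpha_2)^2\ge\mathbb E\alpha_1^2$.

The linear part of $\alpha_1$ is $2\kappa^{-3}\langle\Phi_i(\rho_1),\Xi\rangle$, whose $L^2$ norm is at least $2\kappa^{-4}$ by Lemma 2(c). The remainder is at most $\frac43\|M_1\|_F^3$ in absolute value. Since $M_1$ is Gaussian,

$$\mathbb E\|M_1\|_F^6\le15(\mathbb E\|M_1\|_F^2)^3\le15\kappa^{-12},$$

so the remainder has $L^2$ norm at most $6\kappa^{-6}$. Thus $\mathbb E\alpha_1^2\ge\kappa^{-8}$. After $J$ steps,

$$\int\|Y_1\|_F\|Y_2\|_F\le d(1-\kappa^{-8}/8)^J\le dQ^{-\kappa^2/8}\le\kappa^{-5}.\tag{13}$$

*Change of measure.* Let $\Delta=\|Y-Y_1\oplus0\|_F$, and consider the probability measure with density $\|Y_1\|_F^2/r_i$. By (12), (13) and Cauchy–Schwarz, the mean of $\Delta/\|Y_1\|_F$ under this measure is at most $\kappa^{-5}+\Gamma^{O(1)}\zeta\le\kappa^{-4}/2$. So the event $\Delta\le\kappa^{-4}\|Y_1\|_F$ has measure at least $1/2$. On this event, $\|Y\|_F^2\ge\|Y_1\|_F^2/2$ and

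$$1-\mathrm{tr}(E_i\rho)\le\Delta^2/\|Y\|_F^2\le\kappa^{-6}.$$

Under the law of the run, the event therefore has probability at least $r_i/(4d)$. □

### D. Proof of Lemma 4

Suppose a run records a projector. By Lemma 2(b), every eigenvalue of the block diagonal matrix $\sum_l\Phi_l(\rho)$ is at most $2\kappa^{-4}$ or at least $1/(3\kappa)$. The ratio of these two numbers exceeds $\kappa^2$. By Lemma 2(c), all eigenvalues of any one block thus lie on the same side of the gap. By the Davis–Kahan theorem, the recorded projector is within $\lesssim\zeta$ of $\sum_{l\in I}E_l$ for some nonempty set $I$, and has the same rank.

If $\mathrm{tr}(E_i\rho)\ge1-\kappa^{-6}$, then block $i$ has eigenvalues at least $0.9/\kappa$ and all other blocks have eigenvalues at most $\kappa^{-5}$. Such a run records a projector with $I=\{i\}$. By Lemma 3, every singleton occurs, except with probability $kQ^{-8}\le Q^{-7}$.

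Two recorded projectors satisfy $\|\hat E\hat E'\|<1/2$ exactly when their sets are disjoint. A set with several elements has larger rank than each of its singletons. Hence step (iii) keeps exactly one projector $\hat E_i$ for each $i$, and $\|\hat E_i-E_i\|\lesssim\zeta$.

By Lemmas 1(b) and 2, the matrix $\hat\Sigma\hat W^\top\hat E_i$ is within $\lesssim\zeta$ of $UE_iG^{1/2}E_i$. The latter has range $S_i$, and its nonzero singular values are at least $\Gamma^{-3/2}$. So the former has rank $r_i$, and its range is within $\lesssim\zeta$ of $S_i$. For large $C$, the lemma follows from (F5). □

### E. Proof of Lemma 5

Let $T$ be the support of $z$. The rows of $V_T$ have norm at most $\sqrt s\beta$, and $\sigma_{\min}(V_T)\ge\sigma-\sqrt s\epsilon\ge63\sigma/64$. By (F3), except with probability $e^{-L}$,

$$\|(V_Th_T)_\omega\|\ge\tfrac12\sigma\sqrt q\|h_T\|,\qquad\|(V_lh_l)_\omega\|\le2\sqrt q\|h_l\|\quad\text{for all }h,l.\tag{14}$$

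Let $g^0$ have the blocks $z_i/\|z_i\|$ on $T$ and zero blocks elsewhere. Except with probability $e^{-L}$, we will construct a vector $u$ supported on $\omega$ with

$$\|g_T^0-V_T^\top u\|\le\frac\sigma{16},\qquad\max_{l\notin T}\|V_l^\top u\|\le\frac18,\qquad\|u\|\le\frac{5\sqrt s}{\sigma\sqrt q}.\tag{15}$$

*Truncation.* For $g\ne0$ supported on $T$, let $v=U(U^\top U)^{-1}g$. Then $U^\top v=g$ and $\|v\|\le\|g\|/\sigma$. Obtain $\bar v$ by setting to zero the entries of magnitude above $\tau=64\sqrt s\beta\|g\|/\sigma^2$. Then $\|v-\bar v\|_1\le\|v\|^2/\tau$, so for every $l$,

$$\|V_l^\top\bar v-g_l\|\le\beta\|v\|^2/\tau+\epsilon\|v\|\le\frac{\|g\|}{32\sqrt s}.\tag{16}$$

*One attempt.* We may assume that $\omega$ contains the union of $5L$ independent random sets of rate $q/(5L)$. There are $L$ stages, indexed by $a=0,\dots,L-1$. An attempt at stage $a$ uses the union $\omega'$ of $\ell_a=\lceil2^{-a}L\rceil$ unused sets. Its rate $q_a$ satisfies

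$$q_a\ge\frac{\ell_aq}{10L}\ge\frac{C_1\ell_as\beta^2}{10\sigma^2}.$$

Form $\bar v$ from the current residual $g=g^a$, and put $u'=\bar v_{\omega'}/q_a$. The attempt succeeds if

$$\|V_T^\top(u'-\bar v)\|\le\frac{\|g\|}{32},\qquad\max_{l\notin T}\|V_l^\top(u'-\bar v)\|\le\frac{2^a\|g\|}{32\sqrt s},\qquad\|u'\|^2\le\frac{2\|g\|^2}{\sigma^2q_a}.$$

The first vector is a sum of independent centered terms. Their norms are at most $\tau\sqrt s\beta/q_a$ and their total variance is at most $s\beta^2\|g\|^2/(\sigma^2q_a)$. These bounds are $O(\|g\|/(C_1\ell_a))$ and $O(\|g\|^2/(C_1\ell_a))$. For a single block $l$, they are smaller by factors $\sqrt s$ and $s$.

By (F2), the first two conditions fail with probabilities at most $2e^{-cC_1\ell_a}$ and $2ke^{-cC_12^a\ell_a}$, for an absolute $c>0$. By (F3) with $D=1$, the third fails with probability at most $e^{-cC_1\ell_a}$. Since $2^a\ell_a\ge L\ge\log k$, for large $C_1$ an attempt fails with conditional probability at most $e^{-2\ell_a}$.

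*All stages.* Start from $u=0$, and repeat each stage until an attempt succeeds. Then add $u'$ to $u$ and set $g_T^{a+1}=g_T^a-V_T^\top u'$. Stop early if the residual is zero.

Successful attempts use at most $\sum_a\ell_a\le3L$ sets. Let $Z$ be the number of sets used by failed attempts when the supply is unlimited. Then

$$\mathbb Ee^Z\le\prod_a\sum_{j\ge0}e^{-j\ell_a}\le2^L,$$

so $\mathbb P(Z>2L)\le e^{-L}$. Outside this event the $5L$ sets suffice.

By (16), $\|g^a\|\le16^{-a}\sqrt s$, and so $\|g^L\|\le\sigma/16$. The other two bounds in (15) follow from

$$\sum_a\frac{(1+2^a)16^{-a}}{32}\le\frac18,\qquad\sum_a\sqrt{20\cdot2^a}\;16^{-a}\le5 .$$

*Conclusion.* Put $\xi=\|(Vh)_\omega\|/\sqrt q$, $\eta=\|h_{T^c}\|_{1,2}$ and $\Delta=\|z+h\|_{1,2}-\|z\|_{1,2}$. By (14), $\|h_T\|\le2(\xi+2\eta)/\sigma$. Convexity and (15) give

$$\Delta\ge\langle g^0,h\rangle+\eta\ge\langle u,Vh\rangle-\frac\sigma{16}\|h_T\|+\frac78\eta\ge\frac\eta2-\frac{6\sqrt s}\sigma\xi .$$

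Therefore

$$\|h\|\le\frac{2\xi+5\eta}\sigma\le\frac{10}\sigma\Big(\Delta+\frac{7\sqrt s}\sigma\xi\Big),$$

which implies (7). □

### F. Proof of Lemma 6

In the first three steps, $\epsilon$ and an $\epsilon$-accurate $V$ are fixed, and the bases $U_i$ are those that witness its accuracy. For each column let $e=x-Vz$, so that $\|e\|\le\sqrt s\epsilon/\sigma$.

*Step 1: each column is often retained.* By Lemma 5 and Markov's inequality, with probability at least $7/8$ both (7) and $\|e_{\omega_1}\|\le4\sqrt q\|e\|$ hold. In that case $F(z^*)\le F(z)$ gives

$$\|z^*-z\|\le B\big(2B\|e_{\omega_1}\|/\sqrt q+\epsilon\|z\|^2\big)\lesssim\epsilon .$$

Among any $s+1$ blocks, one lies outside $T$. Hence $\tau\le\|z^*-z\|$ and $\|z'-z\|\le(1+\sqrt s)\|z^*-z\|$. None of these bounds involves $\Lambda$. So for large $c_2$ we get $\|z'-z\|\le\Lambda\epsilon$ and $\|x-Vz'\|\le\Lambda\epsilon/4$. Markov's inequality for $\omega_2$ then gives $w=1$ with conditional probability at least $15/16$.

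*Step 2: retained columns are accurate.* Condition on $\omega_1$, and suppose that $\|z'-z\|>\Lambda^2\epsilon$. Let $f=V(z-z')$. Since $z-z'$ has at most $2s$ nonzero blocks,

$$\|f\|\ge\tfrac\sigma2\|z-z'\|\ge8\Lambda\epsilon,\qquad\|f\|_\infty\le b:=3\sqrt s\beta\|f\|/\sigma .$$

Clip the entries of $x-Vz'=f+e$ to $[-b,b]$. The result is within $\|e\|$ of $f$, so its norm is at least $7\|f\|/8$. Apply (F3) with $D=1$ to its squared entries. Except with probability $e^{-L}$, we get $\|(x-Vz')_{\omega_2}\|\ge\sqrt q\|f\|/2$, and then $w=0$.

Put $\bar w=w\,1\{\|z'-z\|\le\Lambda^2\epsilon\}$. For each column, $\bar w\ne w$ has probability at most $e^{-L}$, and $\bar w$ has mean at least $1/2$ by Step 1. When $\bar w>0$, the vector $\hat z$ vanishes outside $T$ and $\|\hat z_i-z_i\|\le2\Lambda^2\epsilon$ for all $i$. Then

$$\|x-V\hat z\|\le\|e\|+4s\Lambda^2\epsilon\le\Lambda^3\epsilon ,$$

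so the clipping in step (iii) has no effect.

*Step 3: the averaged update contracts.* Taking expectations over the column and its sampling sets, define

$$\bar G=k\,\mathbb E[\bar w\hat z\hat z^\top],\qquad A=k\,\mathbb E[\bar w(z-\hat z)\hat z^\top],\qquad\bar D=\frac kq\,\mathbb E[\bar w\hat e\hat z^\top].$$

Since $\omega_3$ is independent of $\omega_1$ and $\omega_2$,

$$\bar D=k\,\mathbb E[\bar w(Uz-V\hat z)\hat z^\top]=UA+(U-V)\bar G .$$

By Step 2 and Lemma 1(a),

$$\|A\|\lesssim\epsilon,\quad\|[A,E_i]\|_F\lesssim\zeta\epsilon,\quad\|[\bar G,E_i]\|_F\lesssim\zeta,\quad\|\bar G-k\,\mathbb E[\bar wzz^\top]\|\lesssim\epsilon .$$

Also $k\,\mathbb E[\bar wzz^\top]\succeq G/2$. For large $c_3$ it follows that $\|\bar G^{-1}\|\le4\Gamma^3$ and $\|A\bar G^{-1}\|\le1/4$. Furthermore,

$$V+\bar D\bar G^{-1}=U(I+A\bar G^{-1}),$$

$$[A\bar G^{-1},E_i]=[A,E_i]\bar G^{-1}-A\bar G^{-1}[\bar G,E_i]\bar G^{-1}.$$

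The last matrix has Frobenius norm $\lesssim\zeta\epsilon$. Since $\|U\|\le\Gamma$, for large $C$ there are $r_i\times r_i$ matrices $H_i$ with

$$\|(V+\bar D\bar G^{-1})_i-U_iH_i\|_F\le\epsilon/32,\qquad\|H_i-I\|\le1/4.\tag{17}$$

*Step 4: uniformity.* Regard each entry of $w\hat z\hat z^\top$ and of $w\hat e\hat z^\top/\epsilon$ as a function of $(x,\omega_1,\omega_2,\omega_3)$, with parameters $V\in\mathbb R^{n\times d}$ and $\epsilon>0$. By (8) and the clipping, these functions are bounded by $Q^{O(1)}$ for all values of the parameters.

Their superlevel sets are defined by formulas of the kind in (F4). The sampling sets are encoded as 0/1 vectors, norms are introduced as auxiliary variables, and $z^*$ is characterized by $F(z^*)\le F(v)$ for all $v$. The remaining operations need only polynomially many comparisons and auxiliary variables. So the superlevel sets have VC dimension $n^{O(1)}$.

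The sampling sets of different columns are independent. Symmetrization and Sauer's lemma, which do not require identical distributions, bound the expected uniform deviation of the averages over the $N$ columns by $Q^{O(1)}\sqrt{(\log N)/N}$. Replacing $w$ by $\bar w$ changes each expectation by at most $Q^{O(1)}e^{-L}$. By Markov's inequality, with probability at least $1-Q^{-7}$,

$$\|\hat G-\bar G\|_F+\frac{\|\hat D-\bar D\|_F}\epsilon\le Q^{O(1)}\Big(e^{-L}+\sqrt{\frac{\log N}N}\Big)\tag{18}$$

for all $\epsilon\le\epsilon_0$ and all $\epsilon$-accurate $V$.

For such $V$, the functions above are $(Q^{O(1)}/\epsilon)$-Lipschitz in $z^*$. Computing $z^*$ only to within $\epsilon Q^{-c_4}$ therefore adds at most $Q^{O(1)-c_4}$ to (18).

We have $\|\bar D\|\le Q^{O(1)}\epsilon$ and $\|\bar G^{-1}\|\le4\Gamma^3$. For large $c_4$ and $C$, (18) thus gives $\|\hat D\hat G^{-1}-\bar D\bar G^{-1}\|_F\le\epsilon/32$. By (17), block $i$ of $V+\hat D\hat G^{-1}$ is within $\epsilon/16$ of $U_iH_i$, and its smallest singular value is at least $1/2$. An orthonormal basis $\tilde V_i$ of its range therefore satisfies $\|(I-\mathcal P_{S_i})\tilde V_i\|_F\le\epsilon/8$. By (F5), the output of the round is $(\epsilon/2)$-accurate. □
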